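# Optimal tradeoffs between connectivity, storage and steady-state occupancy in processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much connectivity a large processing network needs to keep its queues short, when both the compatibility graph and the dispatching policy can be chosen. Servers are exponential with unit rate, dispatchers have Poisson arrivals with rates in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$, the load is $\rho\in[1/2,1)$, and policies may observe all the queues. Fix $L\ge1$. In the many-server limit, the least average dispatcher degree that leaves a mean fraction at most $\delta\le1/16$ of the servers with more than $L$ tasks is of order

$$(1-\rho)^{-1/L}+\frac{\log(1/\delta)}{\log\log(1/\delta)},$$

uniformly in $\rho$ and $\delta$. For equal rates $\lambda$, fixed load and large average degree $\beta$, the smallest such fraction is $(\lambda/\beta)^{L\beta}\mathrm e^{\beta+o(\beta)}$, as if each dispatcher had $\beta$ private servers. If tasks are linear in the data and servers may store linear combinations of the data objects, then the second term disappears: storage of order $(1-\rho)^{-1/L}$ per object is necessary and sufficient for $\delta=0$. In particular, waiting then vanishes with bounded storage, which replication cannot achieve under any policy.

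*Key words:* load balancing in networks, compatibility graph, flexibility, coded storage.

## 1 Introduction

Large service systems rely on load balancing to keep queues short at high utilization. The usual yardstick is the steady-state occupancy $q$, where $q(i)$ is the fraction of servers holding $i$ or more tasks. Suppose that any task can run anywhere and that the load $\rho<1$ is fixed. Then Join-the-Shortest-Queue (JSQ) drives $q(2)$ to zero as the system grows, and sampling two queues per task already makes $q$ decay doubly exponentially; see the survey [2].

In practice a task can only run where its data is stored. This is modeled by a bipartite graph between dispatchers and servers, whose average dispatcher degree $\beta$ is the mean number of copies of a data object. Graphs with diverging degrees that match the complete graph are identified in [4, 12, 14, 18]. For example, the random graphs in [18] come within $\delta$ of the ideal performance with degrees of order $\delta^{-1}\log\delta^{-1}$, for equal arrival rates and fixed load and buffer size. When tasks can wait at the dispatchers, expanders with superlogarithmic degree give vanishing delay [16].

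Goldsztajn and Ferragut [7] showed that degrees must indeed diverge. If all the arrival rates are at least $\lambda_0$ and service rates are one, then they bound the occupancy of JSQ from below by a geometric sequence with ratio $r(\lambda_0,\beta+1)$, where

$$r(\lambda,x):=\left(\frac{\lambda}{x}\right)^{x}.$$

Their proof gives every dispatcher a private copy of each compatible server. This multiplies the capacity by a factor of order $\beta$ and erases the load, so one might expect the bound to be far from what a real network can achieve. It leaves open how much connectivity is actually required, and whether ideal performance really demands unbounded storage.

In this paper we answer both questions for unit-rate servers and arrival rates bounded away from zero and infinity, optimizing over networks and policies. For each fixed $L$, the degree required for $E[q(L+1)]\le\delta$ is, up to constant factors, the sum of a load term $(1-\rho)^{-1/L}$ and a burst term $\log(1/\delta)/\log\log(1/\delta)$. The load and the target thus contribute additively. Moreover, the ratio found in [7] is the right one: for equal rates, the optimal value of $E[q(L+1)]$ is $[r(\lambda,\beta)]^L\mathrm e^{\beta+o(\beta)}$ at every fixed load. We also prove that for $L=1$ this optimum is out of reach for JSQ on every graph.

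We then let the servers store linear combinations of objects, which is meaningful for reads and for queries that are linear in the data. The burst term vanishes, while the load term remains. Hence, bounded storage yields $E[q(2)]\to0$ at every fixed load. Coded servers of this kind are studied in [5] under state-independent routing, and in [1] for static demands. Batch codes [10] and their asynchronous versions [13] serve worst-case sets of simultaneous requests. These works do not give vanishing waiting with bounded storage when the number of objects is proportional to the number of servers.

Our networks have a primary pool, which absorbs almost all the requests, and a small reserve for the overflow. The primary pool has tiers of geometrically decreasing size, as in multilevel hashing [3], and breaks ties asymmetrically, as in [17]. The reserve uses an expander to lend nearly disjoint sets of servers to the congested dispatchers; such assignments are familiar from coding theory [6]. The coded reserve stores an expander code [15], decoded by peeling [11] and recursive local repair, in the spirit of [9].

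The paper proceeds as follows. Section 2 introduces the model and Section 3 states the results. Section 4 develops the tools shared by the two constructions. Sections 5, 6 and 7 contain the main proofs, and Section 8 concludes. Auxiliary results are proved in Appendix A.

## 2 Model description

Let $S$ be a set of $n$ servers and $D$ a set of $m$ dispatchers. Dispatcher $d$ receives requests as an independent Poisson process of rate $\lambda(d)$, and these requests concern a data object $a_d$. Throughout the paper, $L\ge1$ is a fixed integer and

$$0<\lambda_0\le\lambda(d)\le\lambda_1\quad\text{for all } d\in D,\qquad \sum_{d\in D}\lambda(d)=\rho n,\qquad \frac12\le\rho<1. \tag{1}$$

We write $\varepsilon:=1-\rho$ and $\kappa:=\max\{\lambda_1,1/\lambda_0\}\ge1$, so that $n/(2\kappa)\le m\le\kappa n$. Each server has an infinite first-come-first-served queue and an independent unit-rate Poisson process of potential departures.

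The objects are vectors of equal length over some field $\mathbb F$. A *symbol* $g\in\mathbb F^D$ stands for the combination $\sum_d g(d)a_d$, which takes as much space as one object. The unit vector $\mathbf 1_d$ is a plain copy of $a_d$.

**Definition 1.** A *network* assigns a finite set of symbols to each server, so that the stored symbols span $\mathbb F^D$. It is *uncoded* if they are all unit vectors. The set $\mathcal N(d)$ consists of the servers that store some $g$ with $g(d)\neq0$, and $\deg(d):=|\mathcal N(d)|$. If server $u$ stores $\sigma(u)$ symbols, then the *average degree* and the *storage* are

$$\beta:=\frac1m\sum_{d\in D}\deg(d)\qquad\text{and}\qquad\sigma:=\frac1m\sum_{u\in S}\sigma(u).$$

Both quantities are at least one, and they coincide for uncoded networks.

A *task* asks a server to process one of its symbols and takes a full service time. A request at $d$ is served by any set of tasks whose symbols have $\mathbf 1_d$ in their span. For instance, if the objects are matrices and the request asks for $a_dx$, then it suffices to compute $(a_d+a_e)x$ and $a_ex$. In an uncoded network one task per request is enough and linearity plays no role. We then recover the networks of [7] with unit service rates, except that we allow unused servers.

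**Definition 2.** A *policy* creates the tasks of each request as soon as the request arrives. It may use the queue lengths, randomization and a countable memory updated at arrivals and departures. It is *ergodic* if the Markov chain formed by the queue lengths and the memory is ergodic on the states reachable from the empty system.

### 2.1 Steady-state occupancy

Let $X(u)$ be the stationary number of tasks at server $u$ under an ergodic policy, and let

$$q(i):=\frac1n\sum_{u\in S}\mathbb 1\{X(u)\ge i\}.$$

We regard simultaneous tasks as joining one after another. Equating upcrossings and downcrossings gives

$$P(X(u)=j+1)=\text{rate at which tasks join } u \text{ behind exactly } j \text{ others}. \tag{2}$$

Thus $nE[q(L+1)]$ is the rate of tasks that find at least $L$ others ahead. In particular, the probability that a request has a waiting task is at most $E[q(2)]/\rho$. By Little's law, the waiting times of the tasks of a request add up to $\sum_{i\ge2}E[q(i)]/\rho$ on average.

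## 3 Main results

The letter $C$ denotes positive constants that depend only on $\lambda_0$, $\lambda_1$ and $L$, and may change from line to line. Positive constants $c$, and the meaning of "large $n$", may also depend on $\rho$ and on the parameters of the statement at hand. We begin with two lower bounds.

**Theorem 1.** *Every network and ergodic policy satisfy*

$$\big(1-E[q(L+1)]\big)^{L+1}\le2(1-\rho)\left(1+\kappa^2\sigma\right)^L, \tag{3}$$

$$E[q(L+1)]\ge\frac{[r(\lambda_0,x)]^L\,\mathrm e^{x}}{Cx^{C}}\quad\text{for all } x\ge\beta. \tag{4}$$

The first bound reflects the shortage of idle servers at high load. The second reflects bursts at a single dispatcher, and is a sharper and policy-independent form of the bound in [7]. Our first main result shows that one uncoded network can match both.

**Theorem 2.** *Fix $\rho$ and an integer $k\ge C+\log^2(1-\rho)$. For all large $n$, there exist an uncoded network and an ergodic policy such that*

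$$\beta\le k+C\left[(1-\rho)^{-1/L}+\log^2k\right]\quad\text{and}\quad\sum_{i>L}E[q(i)]\le[r(\lambda_1,k)]^L\exp\left(k+Ck^{2/3}\log k\right).$$

Suppose that $\lambda_0=\lambda_1=\lambda$ and that $\rho$ is fixed. Given a large $x$, we may apply Theorem 2 with $k=x-O(\log^2x)$. Together with (4), this shows that for all large $n$,

$$\inf_{\beta\le x}E[q(L+1)]=[r(\lambda,x)]^L\exp\left(x+O(x^{2/3}\log x)\right), \tag{5}$$

where the infimum is over uncoded networks and ergodic policies. By Stirling's formula, the blocking probability of a queue with arrival rate $\lambda$, with $x$ servers and with room for $Lx$ tasks has the same form. To this accuracy, sharing heavily loaded servers is as good as owning them.

The next proposition, proved in Appendix A, shows that the choice of policy matters.

**Proposition 1.** *If JSQ with uniform tie-breaking is ergodic on an uncoded network, then $E[q(2)]\ge\mathrm e^{-8\kappa^2\beta}/(4\kappa^2)$.*

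By (4), uncoded networks with bounded storage always leave a positive fraction of servers above level $L$. Our second main result removes this fraction, with the least storage that (3) allows up to a constant factor.

**Theorem 3.** *Fix $\rho$. For all large $n$, there exist a coded network and an ergodic policy such that*

$$\sigma\le C(1-\rho)^{-1/L}\qquad\text{and}\qquad\sum_{i>L}E[q(i)]\le\exp\left(-cn^{1/3}\right).$$

In both constructions, $\max_u\sigma(u)$ is bounded independently of $n$. For $L=1$, Theorem 3 implies that the probability of waiting and the mean waiting time vanish. Coding creates extra tasks, but ergodicity forces the mean number of tasks per request to be at most $1/\rho$. Note that $\beta$ still diverges, as (4) requires, because a symbol can involve many objects.

To combine these results, fix $\rho$ and a sequence of rate functions satisfying (1) with $n\to\infty$. Let $\sigma_{\rm cod}(\delta)$ be the infimum of $\limsup_n\sigma_n$ over the sequences of networks and ergodic policies with $\limsup_nE[q_n(L+1)]\le\delta$. Define $\sigma_{\rm unc}(\delta)$ in the same way for uncoded networks.

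**Theorem 4.** *Let $0<\delta\le1/16$ and $\ell(\delta):=\log(1/\delta)/\log\log(1/\delta)$. Then*

$$\sigma_{\rm unc}(\delta)\asymp(1-\rho)^{-1/L}+\ell(\delta)\qquad\text{and}\qquad\sigma_{\rm cod}(\delta)\asymp\sigma_{\rm cod}(0)\asymp(1-\rho)^{-1/L},$$

*where the implied constants depend only on $\lambda_0$, $\lambda_1$ and $L$. Moreover, for fixed $\rho$ we have $\sigma_{\rm unc}(\delta)\sim\ell(\delta)/L$ as $\delta\to0$, and $\sigma_{\rm unc}(0)=\infty$.*

*Proof.* Since $\sigma\ge1$, (3) gives $\sigma_{\rm unc}(\delta)\ge\sigma_{\rm cod}(\delta)\ge\varepsilon^{-1/L}/C$. Theorem 3 gives $\sigma_{\rm cod}(\delta)\le\sigma_{\rm cod}(0)\le C\varepsilon^{-1/L}$.

If $x>\sigma_{\rm unc}(\delta)$, then (4) yields $\log(1/\delta)\le Lx\log x+Cx$. Hence $x\ge\ell(\delta)/C$, and $x\ge(1-o(1))\ell(\delta)/L$ as $\delta\to0$.

Conversely, the occupancy bound in Theorem 2 is at most $\exp(-Lk\log k+Ck)$. This is below $\delta$ for $k=\lceil C(\ell(\delta)+\log^2\varepsilon)\rceil$ with $C$ large enough, and $\log^2\varepsilon\le C\varepsilon^{-1/L}$. For fixed $\rho$ and $\delta\to0$, some $k=(1+o(1))\ell(\delta)/L$ suffices. ∎

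## 4 Capped schemes

A *capped scheme* is a dispatching rule that may reject requests, sends at most one task of a request to each server, and never lets a queue exceed $L$. Its decisions may be random, but depend only on the queue lengths $W\in\{0,\dots,L\}^S$. We consider the states reachable from the empty one and denote the generator by $\mathcal L$. A server with $L$ tasks is *full*.

**Definition 3.** A *$\delta$-certificate* for a set of states is a function $\Phi\ge0$ such that $\Phi\ge1$ on the set and $\mathcal L\Phi\le\delta-\Phi$ everywhere.

The sum of a $\delta_1$-certificate and a $\delta_2$-certificate is a $(\delta_1+\delta_2)$-certificate for the union of the two sets. The four lemmas of this section are proved in Appendix A. The first turns a capped scheme into a policy.

**Lemma 1.** *Consider a capped scheme and give each $d\in D$ a home server that stores $\mathbf 1_d$. Let $\Gamma\ge1$ and $\delta':=3(2\Gamma)^{L+2}\delta\le1$. Suppose that for each home $u$:*

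1. *in every state, the scheme sends tasks to $u$ at rate at most $\Gamma$;*
2. *the dispatchers with home $u$ have total arrival rate at most $\Gamma$;*
3. *the set of states in which their requests can be rejected has a $\delta$-certificate.*

*Then the network admits an ergodic policy with $\sum_{i>L}E[q(i)]\le\delta'$.*

The second lemma produces certificates by the exponential drift method of [8].

**Lemma 2.** *Fix $H\in\mathbb N$ and $K\ge\gamma>0$. Let $f_1,\dots,f_H$ be functions of the state and $V:=\max\{0,f_1,\dots,f_H\}$. Suppose that for each $h$:*

1. *every transition changes $f_h$ by at most $\Delta$, where $0<\Delta\le Kn^{2/3}$;*
2. *in every state, the absolute changes of $f_h$ weighted by their rates add up to at most $Kn$;*
3. *$\mathcal Lf_h\le-\gamma n$ whenever $f_h\ge V-\gamma n$.*

*Then $\{\max_hf_h\ge0\}$ has an $\exp(-\gamma^2n/(4K\Delta))$-certificate for all large $n$.*

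The third lemma is a standard expansion property. Let $\zeta(k,w):=w^2/(150k^4)$.

**Lemma 3.** *Fix an integer $k\ge3$ and $0<w\le1/2$. For all large $N$, there is a bipartite graph with $N$ left nodes of degree $k$, and at most $wN$ right nodes of degree at most $\lceil2k/w\rceil$, such that:*

1. *for each set $A$ of at most $\zeta(k,w)N$ left nodes, there are pairwise disjoint sets $\mathcal P_A(v)$, $v\in A$, where $\mathcal P_A(v)$ consists of $k-2$ neighbors of $v$;*
2. *for each set $U$ of at most $\zeta(k,w)N/2$ right nodes, at most $|U|$ left nodes have three or more neighbors in $U$.*

We fix one choice of the sets $\mathcal P_A(v)$ for each $A$, and say that $v$ *owns* the nodes in $\mathcal P_A(v)$.

### 4.1 The primary pool

Given a set of *primary* servers, let $O$ be the set of dispatchers whose object is not stored at any primary server that is currently not full. Requests at $d\in O$ are said to *overflow*.

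**Proposition 2.** *Fix $0<\xi<1$. For all large $n$, one can store at most $Cm(\varepsilon^{-1/L}+\log^2\xi)$ plain copies on at most $(1-\varepsilon/2)n$ primary servers, with a number of copies per server bounded independently of $n$, so that the following holds. There is a capped scheme on these servers that accepts every request that does not overflow, and for which $\{|O|>\xi n\}$ has an $\mathrm e^{-cn}$-certificate.*

To construct the pool, let $s:=\varepsilon^{-1/L}$ and $J:=\lceil\log_2(8/(\varepsilon\xi))\rceil$. For $1\le j\le J$, tier $j$ has $n_j:=\lfloor2^{-j}(1-\varepsilon/2)n\rfloor$ servers. For large $n$,

$$2^{-j-1}n\le n_j\le2^{-j}n\qquad\text{and}\qquad\sum_{j=1}^Jn_j\ge\left(\rho+\frac\varepsilon4\right)n. \tag{6}$$

For $1\le l\le L$ and $1\le j\le J$, define

$$z_l:=\frac{s^{l-1-L}\,n}{12\kappa^2}\qquad\text{and}\qquad x_j:=\frac{n}{36\kappa^2}\min\left\{\frac{2^{-j/2}}{s},2^{-j}\right\}.$$

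Observe that $z_1\le\varepsilon n/12$, $\sum_jx_j\le z_L$ and $x_j\le n_j/3$.

**Lemma 4.** *For all large $n$, one can store at most $Cm(s+J^2)$ copies in the tiers, with a number of copies per server bounded independently of $n$, so that:*

1. *for $1\le l<L$, any set of at least $z_l/2$ primary servers stores at least $3\kappa z_{l+1}/2$ distinct objects;*
2. *any set of at least $x_j/2$ servers of tier $j$ stores all but at most $2^{-j-4}n/\kappa$ objects.*

*Proof of Proposition 2.* Use the placement of Lemma 4, and note that $J^2\le C(s+\log^2\xi)$. A request that does not overflow joins a shortest primary queue among those storing its object. Ties are broken in favor of the lowest tier, and then by a fixed order.

Give each server $u$ the *slots* $(u,1),\dots,(u,L)$, and call $(u,l)$ filled if $W(u)\ge l$. The *rank* of $(u,l)$ is $l$ if $l<L$, and is $L-1+j$ if $l=L$ and $u$ belongs to tier $j$. An accepted request fills an empty slot of least rank among the servers storing its object.

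The ranks go from $1$ to $H:=L-1+J$. Let $Y_h$ be the number of empty slots of rank $h$. Set $y_h:=z_h$ for $h<L$ and $y_{L-1+j}:=x_j$, and define

$$f_h:=\sum_{i=h+1}^H(y_i-Y_i)\quad\text{for}\quad0\le h\le H.$$

Then $f_H=0$, and $f_h$ differs by a constant from the number of filled slots of rank above $h$. We apply Lemma 2 to $f_0,\dots,f_{H-1}$ with $\Delta=1$, $K=2$ and

$$\gamma:=\min\left\{\frac\varepsilon8,\ 2^{-J-3},\ \min_h\frac{y_h}{2n}\right\},$$

which does not depend on $n$. Only the third condition needs proof.

Suppose that $h<H$ and $f_h\ge V-\gamma n$. Comparing $f_h$ with $f_{h-1}$ and with $f_p$, we obtain

$$Y_h\ge\frac{y_h}2\quad\text{if } h\ge1,\qquad\sum_{i=h+1}^pY_i\le\frac32\sum_{i=h+1}^py_i\quad\text{if } h<p\le H. \tag{7}$$

First let $h<L$. Then $f_h$ decreases at rate equal to the number of primary servers with more than $h$ tasks. At most $3z_{h+1}/2$ primary servers have $h$ or fewer tasks; this is (7) with $p=h+1$ if $h+1<L$, and with $p=H$ otherwise. By (6), the rate of decrease is at least $(\rho+\varepsilon/4)n-3z_{h+1}/2$.

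If $h=0$, then the rate of increase is at most $\rho n$, so $\mathcal Lf_0\le-\varepsilon n/8$. If $h\ge1$, then at least $z_h/2$ servers have fewer than $h$ tasks, and requests for their objects do not increase $f_h$. By Lemma 4, these requests have total rate at least $3z_{h+1}/2$. Therefore $\mathcal Lf_h\le-\varepsilon n/4$.

Now let $h=L-1+j$ with $1\le j<J$. By (7), at least $x_j/2$ servers of tier $j$ are not full, and requests for their objects do not increase $f_h$. By Lemma 4, the rate of increase is at most $2^{-j-4}n$. The rate of decrease is at least the number of full servers in tier $j+1$, which by (7) is at least $n_{j+1}-3x_{j+1}/2\ge2^{-j-3}n$. Hence $\mathcal Lf_h\le-2^{-j-4}n\le-\gamma n$.

Lemma 2 gives an $\mathrm e^{-cn}$-certificate for $\{\max_{h<H}f_h\ge0\}$. Outside this set $f_{H-1}<0$, so more than $x_J$ servers of tier $J$ are not full. Then Lemma 4 yields $|O|\le2^{-J}n\le\xi n$. ∎

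In both constructions the overflow goes to at most $\varepsilon n/2$ other servers, called the *reserve*. The reserve does not affect the primary pool, so the above certificate remains valid for the combined scheme.

## 5 Proof of Theorem 1

We first prove (3). Let $\nu(u)$ be the rate at which $u$ receives tasks of requests that have two or more tasks. The total rate of tasks is $n-\sum_uP(X(u)=0)$, and it exceeds the rate of requests $\rho n$ by at least $\sum_u\nu(u)/2$. Hence,

$$\sum_{u\in S}\alpha(u)\le2\varepsilon n,\quad\text{where}\quad\alpha(u):=P(X(u)=0)+\nu(u).$$

A request at $d$ can be served by a single task at $u$ only if $u$ stores a nonzero multiple of $\mathbf 1_d$. Such tasks therefore arrive at $u$ at rate at most $\lambda_1\sigma(u)$ in every state. By (2),

$$P(X(u)\le j+1)\le\alpha(u)+\lambda_1\sigma(u)P(X(u)\le j),$$

and induction gives $P(X(u)\le L)\le\alpha(u)[1+\lambda_1\sigma(u)]^L$. A probability is at most its $(L+1)$-th root, so Hölder's inequality yields

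$$1-E[q(L+1)]\le\frac1n\sum_{u\in S}\alpha(u)^{\frac1{L+1}}[1+\lambda_1\sigma(u)]^{\frac L{L+1}}\le(2\varepsilon)^{\frac1{L+1}}\left(1+\frac{\lambda_1m\sigma}{n}\right)^{\frac L{L+1}}.$$

This proves (3), because $\lambda_1m/n\le\kappa^2$.

For (4), consider a dispatcher $d$ of degree $k$. Each of its requests has a task at some server in $\mathcal N(d)$, and we mark one such task. A *run* is a sequence of $kL+1$ consecutive requests at $d$. Call a run *fast* if, for each $j\le kL$, the servers that received its first $j$ marked tasks have no potential departure between its $j$-th and $(j+1)$-th requests. There are at most $\min\{j,k\}$ such servers. So, whatever the past, a request starts a fast run with probability at least

$$p(k):=\prod_{j=1}^{kL}\frac{\lambda_0}{\lambda_0+\min\{j,k\}}.$$

In a fast run, some server receives $L+1$ marked tasks with no departure in between, and the last of them finds at least $L$ tasks ahead. Each request belongs to $kL+1$ runs. Thus $d$ contributes at least $\lambda_0p(k)/(kL+1)$ to $nE[q(L+1)]$, and this quantity decreases with $k$.

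Now let $k:=\lceil x\rceil$. As in [7], Markov's inequality shows that at least $m/(x+1)$ dispatchers have degree at most $k$. Consequently,

$$E[q(L+1)]\ge\frac{p(k)}{2\kappa^2(x+1)(kL+1)}.$$

Using $\lambda_0+y\le y\mathrm e^{\lambda_0/y}$ and $k!\le\mathrm e\,k^{k+1}\mathrm e^{-k}$, we get

$$p(k)\ge\frac{\lambda_0^k}{k!}\left(\frac{\lambda_0}k\right)^{k(L-1)}\mathrm e^{-\lambda_0(L+\log k)}\ge\frac{[r(\lambda_0,k)]^L\,\mathrm e^k}{Ck^{C}}.$$

Finally, $r(\lambda_0,k)\ge r(\lambda_0,x)/(2\mathrm e\kappa x)$, since the derivative of $y\log(y/\lambda_0)$ is at most $\log(2\mathrm e\kappa x)$ on $[x,x+1]$. This completes the proof of Theorem 1.

## 6 Proof of Theorem 2

Apply Lemma 3 with $N=m$ and $w=\varepsilon/(2\kappa)$. The left nodes are the dispatchers and the right nodes form the reserve, which has at most $\varepsilon n/2$ servers. Each reserve server stores the objects of its at most $t:=\lceil2k/w\rceil$ neighbors. Let

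$$\zeta:=\zeta(k,w),\qquad\xi:=\frac{\zeta}{16\kappa^2L},\qquad M:=\lceil k^{2/3}\rceil,\qquad k':=k-M-2,$$

and build the primary pool of Proposition 2 for this $\xi$. Since $1/\xi\le Ck^4/\varepsilon^2$, the average degree satisfies the stated bound.

Let $T$ be the number of tasks in the reserve and $U$ the set of nonempty reserve servers. A state is *open* if $|O|\le\xi n$ and $T<\zeta m/2$. In the other states, overflowing requests are rejected.

In an open state, let $A$ be the union of $O$ and the set of dispatchers with three or more neighbors in $U$. By Lemma 3, $|A|\le\xi n+|U|\le\zeta m$, so the sets $\mathcal P_A(d)$ are defined. An overflowing request at $d$ selects one of the $M$ shortest queues in $\mathcal P_A(d)$ uniformly at random, with ties resolved by a fixed order. It joins this queue unless it is full, in which case it is rejected. A server has at most one owner, so

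$$\text{each reserve server receives tasks at rate at most } \lambda_1/M. \tag{8}$$

The quantity $T$ increases at rate at most $\kappa\xi n\le\zeta m/(8L)$ and decreases at rate at least $T/L$. Thus $\mathcal LT\le-\zeta m/(8L)$ when $T\ge\zeta m/4$, and Lemma 2 applies to the single function $T-\zeta m/2$ with $\Delta=1$, $K=2$ and $\gamma=\zeta/(16\kappa L)$. Together with Proposition 2, this gives an $\mathrm e^{-cn}$-certificate for the states that are not open.

In an open state, a request at $d$ can only be rejected if at least $k'$ reserve neighbors of $d$ are full. We now build a certificate for this event. Let $b$ be the number of nonempty reserve neighbors of $d$, and $\tau$ their total number of tasks. Define

$$\varphi:=\frac{b!\,k^{\tau-b}}{a^\tau},\quad\text{where}\quad a:=\lambda_1(1+\eta)\quad\text{and}\quad\eta:=6k^{-1/3}.$$

As $k\ge C$, we may assume that $\eta\le1$, $a\le k$ and $3\le M\le k'$.

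A task joining an empty neighbor multiplies $\varphi$ by $(b+1)/a\le k/a$, and a task joining a nonempty neighbor multiplies it by $k/a$. A departure multiplies it by at most $a/b$. Hence, departures contribute at most $(a-b)\varphi$ to $\mathcal L\varphi$.

Suppose that $b\ge M$. If the state is open, then $d\in A$, so the other dispatchers can only use the two neighbors of $d$ outside $\mathcal P_A(d)$. If it is not open, then no task enters the reserve. By (8), the other dispatchers contribute at most $2(\lambda_1/M)(k/a)\varphi\le2k^{1/3}\varphi$.

If $M\le b\le k'$, then in an open state $\mathcal P_A(d)$ contains at least $M$ empty servers, so any task that $d$ sends to the reserve joins an empty server. Since $\eta b/(1+\eta)\ge3k^{1/3}$,

$$\frac{\mathcal L\varphi+\varphi}{\varphi}\le1+a-b+\frac{b+1}{1+\eta}+2k^{1/3}\le2+a-k^{1/3}.$$

If $b>k'$, then

$$\frac{\mathcal L\varphi+\varphi}{\varphi}\le1+a-k'+\frac{k}{1+\eta}+2k^{1/3}\le3+a+M+2k^{1/3}-3k^{2/3}.$$

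Both right-hand sides are negative for $k\ge C$.

In the remaining case $b<M$, we have $\varphi\le(\kappa k)^{LM}$, and (8) gives $\mathcal L\varphi+\varphi\le(1+a+k^2)\varphi$. We conclude that in every state

$$\mathcal L\varphi\le\exp\left(Ck^{2/3}\log k\right)-\varphi.$$

If at least $k'$ neighbors of $d$ are full, then $\tau\ge Lk'$ and

$$\varphi=\frac{b!}{k^b}\left(\frac ka\right)^{\tau}\ge\mathrm e^{-k}\left(\frac ka\right)^{Lk'}.$$

Dividing $\varphi$ by the right-hand side, we obtain a $\delta$-certificate for this event with

$$\delta:=\mathrm e^k\left(\frac ak\right)^{Lk'}\exp\left(Ck^{2/3}\log k\right)\le[r(\lambda_1,k)]^L\exp\left(k+Ck^{2/3}\log k\right).$$

The last step uses $(1+\eta)^{Lk}\le\exp(6Lk^{2/3})$ and $k-k'=M+2$.

Let the home of $d$ be any of its reserve neighbors. A server is the home of at most $t$ dispatchers. So for large $n$, the three conditions of Lemma 1 hold with $\Gamma=\kappa t$ and a $2t\delta$-certificate. Since $k\ge\log^2\varepsilon$, we have $\log t\le C\sqrt k$. Hence the bound $6t(2\kappa t)^{L+2}\delta$ of Lemma 1 has the form claimed in the theorem, and it is at most one for $k\ge C$. This completes the proof of Theorem 2.

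## 7 Proof of Theorem 3

Here the reserve stores a code with $N:=2m$ symbols $g_1,\dots,g_N$. Given a set $B$ of unavailable indices, let $\chi_B(v)$ be the least size of a set $I$ of indices, disjoint from $B$, such that $g_v$ lies in the span of $\{g_i:i\in I\}$. Set $\chi_B(v):=\infty$ if there is no such set.

**Lemma 5.** *For all large $m$, there are symbols $g_1,\dots,g_N$ that include all the unit vectors and satisfy*

$$\sum_{v=1}^N\chi_B(v)^{3/2}\le2N\quad\text{whenever}\quad|B|\le\zeta(100,1/2)N.$$

*Proof.* Apply Lemma 3 with $k=100$ and $w=1/2$, and call the right nodes *checks*. There are at most $m$ checks, each with at most $400$ neighbors. The vectors in $\mathbb F^N$ whose entries add up to zero around every check form a space of dimension at least $m$. Take an $m$-dimensional subspace, and a basis matrix for it in reduced row echelon form with rows indexed by $D$. Its columns $g_v$ include the unit vectors and add up to zero around every check. Therefore, for each check $x$ adjacent to $v$,

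$$\chi_B(v)\le\sum_{v'\sim x,\ v'\neq v}\chi_B(v'). \tag{9}$$

Clearly $\chi_B(v)\le1$ for $v\notin B$, so $A:=\{v:\chi_B(v)=\infty\}$ is contained in $B$. If $A$ were nonempty, then its $100|A|$ edges would reach at least $98|A|$ checks. Some check would have exactly one neighbor in $A$, contradicting (9). Thus $\Sigma:=\sum_{v\in B}\chi_B(v)^{3/2}$ is finite.

By (9) and Hölder's inequality,

$$\chi_B(v)^{3/2}\le20\sum_{v'\sim x,\ v'\ne v}\chi_B(v')^{3/2}.$$

Add these inequalities over $v\in B$ and $x\in\mathcal P_B(v)$. Each $v'\in B$ appears at most twice on the right, because it owns all but two of its checks. Hence $98\Sigma\le20(98\cdot400|B|+2\Sigma)$, which gives $\Sigma\le14000|B|\le N$. The indices outside $B$ contribute at most $N$. ∎

To place the code, apply Lemma 3 again with $k=5$ and $w=\varepsilon/(4\kappa)$. The at most $\varepsilon n/2$ right nodes form the reserve, and $g_v$ is stored at the five neighbors of $v$. Let

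$$\zeta:=\min\{\zeta(100,1/2),\ \zeta(5,w)\}\qquad\text{and}\qquad\xi:=\left(\frac{\zeta}{16\kappa^2}\right)^3,$$

and build the primary pool of Proposition 2 for this $\xi$. Since $1/\xi\le C\varepsilon^{-6}$, the storage is at most $10+C(\varepsilon^{-1/L}+\log^2\xi)\le C\varepsilon^{-1/L}$.

The scheme keeps at most one task at each reserve server. Let $U$ be the set of nonempty reserve servers, and call a state *open* if $|O|\le\xi n$ and $|U|<\zeta N/2$. Overflowing requests are rejected in the other states.

In an open state, let $B$ be the set of indices with three or more neighbors in $U$. Then $|B|\le|U|$ by Lemma 3, so Lemma 5 applies. For each $d\in O$, fix a smallest set $I_d$ of indices outside $B$ whose symbols span $\mathbf 1_d$. By Lemma 5, $|I_d|\le(2N)^{2/3}$, which is at most $\zeta N$ for large $n$.

The sets $\mathcal P_{I_d}(v)$ with $v\in I_d$ are thus defined. They are disjoint and have three servers each, and each contains an empty server because $v\notin B$. An overflowing request at $d$ is served by sending, for every $v\in I_d$, a task for $g_v$ to an empty server in $\mathcal P_{I_d}(v)$. In particular, no request is rejected in an open state.

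By Hölder's inequality, Lemma 5 and $n\le\kappa N$, tasks enter the reserve at rate at most

$$\kappa\sum_{d\in O}|I_d|\le\kappa(\xi n)^{1/3}(2N)^{2/3}\le2\kappa^2\xi^{1/3}N=\frac{\zeta N}8.$$

They leave at rate $|U|$. So Lemma 2 applies to the single function $|U|-\zeta N/2$ with $\Delta=(2N)^{2/3}$, $K=4\kappa$ and $\gamma=\zeta/(8\kappa)$. Together with Proposition 2, it gives an $\exp(-cn^{1/3})$-certificate for the states that are not open.

Let the home of $d$ be a reserve server that stores $\mathbf 1_d$, and apply Lemma 1 with $\Gamma=n$. The factor $3(2n)^{L+2}$ is absorbed by decreasing $c$. This completes the proof of Theorem 3.

## 8 Conclusion

For unit-rate exponential servers and arrival rates satisfying (1), we have found the order of the least storage that keeps almost all the queues at or below a fixed level $L$. With replication it is the sum of a load term and a burst term, and the burst term is governed by the ratio identified in [7]. When the tasks are linear in the data, coding removes the burst term but cannot reduce the order of the load term.

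Our networks and policies depend on $L$, and overflowing requests are routed using global information, with no attention to computational cost. It remains open whether local rules achieve the same tradeoffs, and whether these tradeoffs hold for general service time distributions.

## Appendix A Additional proofs

*Proof of Proposition 1.* Let $D'$ be the set of dispatchers of degree at most $2\beta$. Then $|D'|\ge m/2$, and so $\lambda_0|D'|\ge n/(4\kappa^2)$. Under JSQ, an idle server $u$ receives tasks at rate at least

$$x(u):=\frac{\lambda_0}{2\beta}\,\big|\{d\in D':u\in\mathcal N(d)\}\big|.$$

Let $\pi(A)$ be the stationary probability that all the servers in $A$ are busy. Balancing the rates into and out of this event gives

$$|A|\pi(A)\ge\sum_{u\in A}x(u)\left[\pi(A\setminus\{u\})-\pi(A)\right].$$

If $x$ is positive on $A$, then induction on $|A|$ yields

$$\pi(A)\ge\prod_{u\in A}\frac{x(u)}{1+x(u)}\ge\exp\left(-\sum_{u\in A}\frac1{x(u)}\right).$$

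Also, $\sum_{d\in D'}\sum_{u\in\mathcal N(d)}1/x(u)\le2\beta n/\lambda_0$. By (2) and Jensen's inequality,

$$E[q(2)]\ge\frac{\lambda_0}n\sum_{d\in D'}\pi(\mathcal N(d))\ge\frac{\lambda_0|D'|}n\exp\left(-\frac{2\beta n}{\lambda_0|D'|}\right),$$

and the claim follows. ∎

*Proof of Lemma 1.* The policy writes the queue length at $u$ as $W(u)+R(u)$ and runs the capped scheme on $W$. A request that the scheme would reject is sent to its home $u$ and counted in $R(u)$. A departure from $u$ decreases $W(u)$ if this is positive, and $R(u)$ otherwise. This is only bookkeeping and does not change the order of service. The process $W$ evolves as the capped scheme, and $W$ and $R$ never jump together.

Fix a home $u$ with certificate $\Phi$. Then $R(u)$ increases at some rate $\nu\le\Gamma\min\{1,\Phi\}$. Let

$$h:=\sum_{j=1}^{W(u)}(2\Gamma)^{-j}\le1\qquad\text{and}\qquad b:=\frac12(2\Gamma)^{-L}.$$

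The first condition gives $\mathcal Lh\le1/2$ if $W(u)=0$, and $\mathcal Lh\le-(2\Gamma)^{-W(u)}/2$ otherwise. So $\mathcal Lh\le\mathbb 1\{W(u)=0\}-b$. Since $\delta'\le1$ implies $\Gamma\delta\le b/2$, the function $\psi:=\Gamma\Phi+h$ satisfies

$$\mathcal L\psi+\nu-\mathbb 1\{W(u)=0\}\le-b/2.$$

Let $\mathcal G$ be the generator of $(W,R)$ and $F_u:=R(u)[R(u)+1+2\psi]\ge0$. Then

$$\mathcal GF_u\le2R(u)\left[\mathcal L\psi+\nu-\mathbb 1\{W(u)=0\}\right]+2\nu(1+\psi)\le-bR(u)+6\Gamma^2\Phi.$$

The certificates are bounded and the empty state is accessible from every state. Hence Foster's criterion, applied to $\sum_uF_u$, proves ergodicity. Dynkin's formula and Fatou's lemma then give $bE[R(u)]\le6\Gamma^2E[\Phi]$ in steady state. Moreover, $E[\Phi]\le\delta$ because $E[\mathcal L\Phi]=0$, and thus $E[R(u)]\le\delta'$. The claim follows since $\sum_{i>L}q(i)\le\sum_uR(u)/n$. ∎

*Proof of Lemma 2.* Let $\theta:=\gamma/(2K\Delta)$, $y:=\theta\gamma n$ and $\Phi:=\sum_h\mathrm e^{\theta f_h}$. Then $\Phi\ge1$ on $\{\max_hf_h\ge0\}$, and $y\to\infty$ as $n\to\infty$. Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, the first two conditions give

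$$\mathcal L\mathrm e^{\theta f_h}+\frac y2\mathrm e^{\theta f_h}\le\theta\mathrm e^{\theta f_h}\left(\mathcal Lf_h+\gamma n\right).$$

The right-hand side is nonpositive if $f_h\ge V-\gamma n$. Otherwise it is at most $2\theta Kn\,\mathrm e^{\theta V-y}$, and $\mathrm e^{\theta V}\le1+\Phi$. Therefore, for large $n$,

$$\mathcal L\Phi\le-\frac y2\Phi+\frac{2KH}{\gamma}\,y\mathrm e^{-y}(1+\Phi)\le\mathrm e^{-y/2}-\Phi.$$

This is the required certificate. ∎

*Proof of Lemma 3.* Start with $\lfloor wN/2\rfloor\ge wN/3$ right nodes, and let each left node independently choose $k$ distinct neighbors uniformly at random. Reveal the $ka$ choices of a set of $a$ left nodes one at a time. Given the past, each choice repeats an earlier one with probability at most $3ka/(wN)$. The set has fewer than $(k-2)a$ neighbors only if there are at least $2a$ repetitions. For $a\le\zeta(k,w)N$, the probability that this happens for some set of size $a$ is at most

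$$\binom Na\binom{ka}{2a}\left(\frac{3ka}{wN}\right)^{2a}\le\left(\frac{9\mathrm e^3k^4a}{4w^2N}\right)^a\le3^{-a}.$$

These bounds add up to less than one. So in some graph, every set $A$ of at most $\zeta(k,w)N$ left nodes has at least $(k-2)|A|$ neighbors.

Split each right node into as few nodes as possible of degree at most $\lceil2k/w\rceil$. This adds at most $wN/2$ nodes and preserves the expansion. Hall's theorem gives the first property. If the second failed, then some set $A$ of $|U|+1$ left nodes would have three or more neighbors each in $U$. Every $\mathcal P_A(v)$ would then meet $U$, contradicting disjointness. ∎

*Proof of Lemma 4.* Let each server of tier $j$ store $\omega+\omega_j$ objects, drawn independently and uniformly at random with repetitions discarded. We use the first $\omega$ draws for the first property and the others for the second.

For the first property, fix $l<L$ and let $a:=\lceil z_l/2\rceil$ and $b:=\lceil3\kappa z_{l+1}/2\rceil$. For large $n$ we have $b\le m/\mathrm e$ and $b\le4\kappa sa$. Writing $y:=\log(m/b)\ge1$, we get

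$$\log\frac{\mathrm en}a\le y+\log(8\mathrm e\kappa^2s)\le9\kappa^2sy\qquad\text{and}\qquad b\log\frac{\mathrm em}b\le8\kappa say.$$

Thus the probability that some $a$ servers store at most $b$ distinct objects is at most

$$\binom na\binom mb\left(\frac bm\right)^{\omega a}\le\exp\left(ay(17\kappa^2s-\omega)\right).$$

This tends to zero for $\omega:=\lceil17\kappa^2s\rceil+1$, which uses at most $Cms$ copies.

For the second property, fix $j$ and now let $a:=\lceil x_j/2\rceil$ and $b:=\lceil2^{-j-4}n/\kappa\rceil$. The probability that some $a$ servers of tier $j$ all miss some set of $b$ objects is at most $\binom{n_j}a\binom mb\exp(-\omega_jab/m)$. This is at most $\exp(-ab/m)$, and hence tends to zero, if

$$\omega_j:=1+\left\lceil\frac mb\log\frac{\mathrm en_j}a+\frac ma\log\frac{\mathrm em}b\right\rceil.$$

The numbers $\omega_j$ are bounded independently of $n$. Furthermore, $n_j/b\le16\kappa$, $n_j/a\le C(1+2^{-j/2}s)$ and $\log(\mathrm em/b)\le Cj$. Hence

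$$\sum_{j=1}^Jn_j\omega_j\le Cm\sum_{j=1}^Jj\left(1+2^{-j/2}s\right)\le Cm\left(J^2+s\right).$$

The number of conditions does not depend on $n$, so some placement satisfies all of them when $n$ is large. ∎
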